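\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Part}[1]{\par\medskip\noindent\textbf{\underline{Part #1:}} }

\begin{document}

\title{On Certifying the Consistency of\\ Approximate Bayesian Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard large-sample theory of approximate Bayesian computation (ABC) assumes that the binding function, which sends the parameter to the limit of the summary statistics, is one-to-one. Frazier, Martin and Robert (2015) asked for a rigorous way of confirming this by simulation. We determine what can be confirmed, and at what cost. The one-to-one property cannot be confirmed without a known bound on smoothness. Consistency, averaged over the prior, can be certified to any accuracy: we give an upper confidence bound for the limiting error of ABC that is valid for every bounded measurable binding function. With $p$ parameters, $d$ statistics and an $s$-H\"older binding function, the bound attains the error of ABC at resolution $\eps$ after about $\eps^{-\gamma}$ simulated observations, where $\gamma=2+p(d-2)_+/(p+sd)$. The procedure adapts to $s$, and we prove that this cost is optimal up to logarithmic factors. It is polynomially smaller than $\eps^{-2-p/s}$, the cost of estimating the binding function. For $s\geq1$, every method that fixes its simulations in advance must pay the larger cost, again up to logarithmic factors.

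\bigskip
\noindent\emph{MSC2020 Subject Classification}: 62F15, 62C20, 62L05
\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) replaces an intractable likelihood by a comparison of observed and simulated summary statistics. Its large-sample behavior is governed by the binding function $b(\theta)$, the limit of the summaries under the parameter $\theta$. Frazier, Martin and Robert (2015), hereafter FMR, tied the consistency of ABC to the requirement that $b$ be one-to-one, and showed that natural summaries violate it in models as simple as a moving average. The requirement is assumed in the later theory of Frazier \textit{et al.} (2018) and Li and Fearnhead (2018), as it is in indirect inference (Gouri\'eroux \textit{et al.}, 1993).

In the problems for which ABC is intended, $b$ is unknown. FMR therefore suggested two informal checks: adding statistics to see whether the posterior moves, and looking for coincidences among long simulations on a grid of parameter values. They ended their paper by calling for a rigorous method of confirmation. The aim of this paper is to answer that call, for the one-to-one property and for the consistency that it is meant to secure.

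The two answers differ. The one-to-one property can be confirmed only if a bound on the smoothness of $b$ is known, and it then costs as much as estimating $b$. Consistency can be certified with no such knowledge, and for less. With $p$ parameters, $d\geq p$ statistics and smoothness $s\geq 1$, the minimax number of simulated observations needed at resolution $\eps$ is as follows, up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
\hline
Property & Simulations chosen & Cost\\
\hline
one-to-one & in any way & $\eps^{-2-p/s}$\rule{0pt}{14pt}\\
consistency & in advance & $\eps^{-2-p/s}$\\
consistency & sequentially & $\eps^{-2-p(d-2)_+/(p+sd)}$\\
\hline
\end{tabular}
\end{center}
The last line is our main result. It shows that identification can be established at a resolution much finer than that at which the binding function can be learned.

Earlier work approaches the question from other directions. Shalizi (2021) and Wieck-Sosa and Shalizi (2026) obtain identification from $2p+1$ random features. That concerns statistics drawn for the purpose, and does not provide a check on a given set. Forneron (2024) detects identification failure in moment condition models by linearizing the moments over an estimate of the identified set; the cost of locating that set is what matters here. Diagnostics based on pseudo-observed data (Prangle \textit{et al.}, 2014) and on held-out losses (Izbicki \textit{et al.}, 2019) are well established in ABC, and our certificate is of this type. We know of no previous determination of the number of simulations that such a check requires.

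Several of our tools are borrowed. The certificate uses a kernel score (Gneiting and Raftery, 2007) and noisy ABC (Fearnhead and Prangle, 2012). Discarding proposals by means of an emulator or a cheap simulation goes back to Wilkinson (2014), Prangle (2016) and Prescott and Baker (2020). The lower bound adapts the moment matching used for support size estimation (Raskhodnikova \textit{et al.}, 2009; Valiant and Valiant, 2011), by way of the small-range distributions of Zhandry (2012) and the duality in Bogdanov \textit{et al.} (2016).

Section \ref{abc} defines the limiting error of ABC and relates it to consistency. Section \ref{cert} states the optimal rates and gives a procedure that attains them. Section \ref{limits} contains the lower bounds and the results on the one-to-one property, and Section \ref{disc} concludes. All proofs are in the appendix.

\section{ABC and its Limiting Error}\label{abc}

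\subsection{The Basic Approach}

Let $\Theta=[0,1]^p$, and let the prior $\Pi$ be any probability measure on $\Theta$. A \emph{run of length} $t\in\{1,2,\dots\}$ at $\theta$ simulates $t$ observations from the model, independently of earlier runs, and returns their summary $\eta_t(\theta)\in\R^d$. As in FMR, $d\geq p$. Our only standing assumption on the simulator is the following.

\begin{description}
\item[{Assumption [M]:}] There is a bounded Borel map $b:\Theta\to\R^d$ such that $\E\|\eta_t(\theta)-b(\theta)\|^2\leq 1/t$ for all $\theta$ and $t$.
\end{description}

\noindent Any known constant in place of $1$ is removed by rescaling the summaries. The observations within a run may be dependent, and the summaries may be biased, as estimates of auxiliary parameters usually are. Given the summary $\eta(y)$ of an observed sample of size $T$, Algorithm \ref{basic} produces one draw from the ABC posterior.

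\begin{algorithm}
\caption{ABC with tolerance $\tau>0$}\label{basic}
\begin{algorithmic}[1]
\State Draw $\theta\sim\Pi$ and make a run of length $T$ at $\theta$.
\State Return $\theta$ if $\|\eta_T(\theta)-\eta(y)\|\leq\tau$. Otherwise go back to Step 1.
\end{algorithmic}
\end{algorithm}

\subsection{Consistency and the Binding Function}

Fix $\delta>0$, and measure errors by
\[
\ell(\theta,\theta')=1-\exp(-\|\theta-\theta'\|^2/\delta^2),
\]
a smooth version of the indicator that $\theta'$ is outside a $\delta$-neighborhood of $\theta$. Let the true value $\theta^0$ be drawn from $\Pi$, let $y$ be generated under $\theta^0$, and let $\theta$ be the output of Algorithm \ref{basic}. Put $e_{T,\tau}=\E\,\ell(\theta^0,\theta)$.

\begin{description}
\item[Definition 1:] ABC is \emph{consistent} if $e_{T,\tau}\to0$ as $T\to\infty$ and $\tau\to0$.
\end{description}

\noindent Equivalently, the ABC posterior mass outside any fixed distance from $\theta^0$ tends to zero in probability. This is the definition of FMR, averaged over the prior, and it does not depend on $\delta$.

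Throughout, $Z$ is an independent $N(0,I_d)$ vector. For $\eps\geq0$, let $\theta'$ be drawn from the conditional law of $\theta^0$ given $b(\theta^0)+\eps Z$, and define the \emph{error at resolution} $\eps$ by
\[
R_b(\eps)=\E\,\ell(\theta^0,\theta').
\]
This is the error of noisy ABC with a Gaussian kernel of bandwidth $\eps$ and an infinite sample. It never exceeds $\bar R=\iint\ell\,d\Pi\,d\Pi$, the error made by ignoring the data.

\begin{proposition}\label{prop}
Under [M], $R_b(\eps)$ decreases to $R_b(0)$ as $\eps\downarrow0$, and the following hold.
\begin{description}
\item[(i)] For all $T\geq1$ and $\tau,\eps>0$,
\[
e_{T,\tau}^{1/2}\leq(1+5^{d/2})\big\{R_b(\eps)^{1/2}+(\tau+T^{-1/2})/\eps\big\}.
\]
\item[(ii)] $\lim_{\tau\to0}\lim_{T\to\infty}e_{T,\tau}=R_b(0)$, where $\tau$ avoids a countable set.
\item[(iii)] ABC is consistent if and only if $R_b(0)=0$. This holds if and only if $b$ is one-to-one on a set of prior probability one.
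\end{description}
\end{proposition}

The proposition is a preliminary. Part (i) uses a covering argument in the style of Stone (1977), and part (iii) has a counterpart for time-delay prediction in Bara\'nski \textit{et al.} (2022). It shows that $R_b(0)$ is the number to be bounded.

\section{Certifying Consistency}\label{cert}

\subsection{The Optimal Cost}

A \emph{procedure with budget} $n$ makes runs whose lengths add up to at most $n$. It may randomize, and it may choose the location and length of each run in the light of earlier ones. It has a \emph{fixed design} if all locations and lengths are chosen before any output is seen. Methods based on a single reference table have a fixed design, as does the grid check of FMR. Only simulated observations are counted.

For $s>0$, let $\cH(s,L)$ consist of the maps $\Theta\to\R^d$ whose partial derivatives of orders $0,\dots,r=\lceil s\rceil-1$ are bounded by $L$, those of order $r$ being $(s-r)$-H\"older with constant $L$. Let $\cH(0,L)$ consist of all Borel maps bounded by $L$. Fix $L>0$ and $\kappa,\beta\in(0,1)$.

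\begin{description}
\item[Definition 2:] The output $U$ of a procedure is a \emph{certificate at resolution} $\eps$ if:
\begin{description}
\item[{[C1]}] $\Pr\{U\geq R_b(0)\}\geq1-\beta$ for every simulator satisfying [M];
\item[{[C2]}] $\Pr\{U\leq R_b(\eps)+\kappa\}\geq1-\beta$ for every such simulator with $b\in\cH(s,L)$.
\end{description}
\end{description}

\noindent By [C1], a small value of $U$ can be trusted whatever the model. By [C2], $U$ will be small if $b$ is smooth and the summaries identify $\theta$ at resolution $\eps$. Smaller values of $\eps$ allow for weaker identification.

Let $n_{\rm seq}(\eps)$ be the smallest budget with which a certificate can be produced, and $n_{\rm fix}(\eps)$ the smallest with a fixed design. Write $f\approx g$ if, for some constant $a$, both $f/g$ and $g/f$ are at most $\log^a(1/\eps)$ for all small $\eps$.

\begin{theorem}\label{main}
Let $\Pi$ be uniform, $s>0$, $\kappa<\bar R$ and $\beta<1/2$. Then
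\[
n_{\rm seq}(\eps)\approx\eps^{-\gamma},\qquad\gamma=2+\frac{p\,(d-2)_+}{p+sd}.
\]
If $s\geq1$, then $n_{\rm fix}(\eps)\approx\eps^{-2-p/s}$. The upper bounds hold for every prior. The lower bounds hold even if [C1] is required only for $b\in\cH(s,L)$.
\end{theorem}

\begin{description}
\item[Remark 1] With budget $n$, the map $b$ can be estimated to accuracy $n^{-s/(2s+p)}$ and no better, even sequentially (Stone, 1982; Castro \textit{et al.}, 2005). For $d\geq2$, the resolution that can be certified is, up to logarithms,
\[
n^{-1/\gamma}=n^{-s/(2s+p)}\cdot n^{-p/\{d(2s+p)\}}.
\]

\item[Remark 2] The exponent balances two costs. Estimating $b$ to a coarse accuracy $h>\eps$ costs $h^{-2-p/s}$. A ball of radius $h$ has room for only about $(h/\eps)^d$ distinguishable values of the summary. A typical value can therefore be matched by trying that many parameters which the coarse estimate has not excluded, and most of these can be rejected after a run of length about $h^{-2}$. For $d\geq3$, equating $h^{-2-p/s}$ with $h^{-2}(h/\eps)^d$ gives $\eps^{-\gamma}$. No condition on the rank of the Jacobian of $b$ enters.

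\item[Remark 3] A sample of size $T$ determines the summaries to accuracy $\eps=T^{-1/2}$. In units of simulated data sets of that size, and up to logarithms, certification costs $T^{p(d-2)_+/\{2(p+sd)\}}$, against $T^{p/(2s)}$ for a fixed design. For Lipschitz $b$ and $d=p\geq2$, these figures are $T^{(p-2)/4}$ and $T^{p/2}$.
\end{description}

\subsection{Use of Screened Simulation}

The procedure conceals a parameter value, tries to recover it from its summary, and scores the attempt. Its inputs are $\eps\in(0,1]$, a number of stages $J\geq1$, and an integer $\bar s\geq1$, the greatest smoothness to be exploited. Let $A=A_0/\kappa$, where $A_0\geq4$ is a sufficiently large constant depending only on $p$, $d$ and $\bar s$. Put
\[
h_j=2^j\eps\ \ (0\leq j\leq J),\qquad t_j=\lceil(J-j)^2h_j^{-2}\rceil\ \ (0\leq j<J),\qquad t_*=\lceil A^2\eps^{-2}\rceil .
\]
Writing $V(r)$ for the volume of a ball of radius $r$ in $\R^d$, put
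\[
\Gamma=(2\pi\eps^2)^{-d/2}\Big\{t_*V(Ah_0)+\sum_{j=0}^{J-1}t_jV(Ah_{j+1})\Big\}.
\]

A \emph{pilot} $\hat b$ is built as follows. Divide $\Theta$ into $N^p$ equal cubes, where $N=\lceil2^{Jd/p}\rceil$. In each cube, make one run of length $\lceil h_J^{-2}\rceil$ at each point of a regular grid of $\bar s^{\,p}$ points. Interpolate the results by a polynomial of degree less than $\bar s$ in each variable.

\begin{algorithm}
\caption{Screened draw, given a pilot $\hat b$ and a target $x\in\R^d$}\label{screen}
\begin{algorithmic}[1]
\State Draw $\theta\sim\Pi$. If $\|\hat b(\theta)-x\|>Ah_J$, repeat this step.
\State For $j=J-1,\dots,0$ in turn, make a new run $\eta_{t_j}(\theta)$. As soon as $\|\eta_{t_j}(\theta)-x\|>Ah_j$, go back to Step 1.
\State Make a new run $\eta_{t_*}(\theta)$. Return $\theta$ with probability $\exp\{-\|\eta_{t_*}(\theta)-x\|^2/(2\eps^2)\}$. Otherwise go back to Step 1.
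\Statex If Step 1 has probability zero of being passed, or if a run would bring the total length above $A^2\Gamma$, stop and return $0$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Certificate of consistency}\label{certify}
\begin{algorithmic}[1]
\State Build a pilot $\hat b$.
\State Draw $\theta^0\sim\Pi$, make a run at $\theta^0$, and set $X=\eta_{t_*}(\theta^0)+\eps Z$.
\State Apply Algorithm \ref{screen} twice, independently, with target $X$, obtaining $\theta'$ and $\theta''$.
\State Compute $W=\ell(\theta^0,\theta')+\ell(\theta^0,\theta'')-\ell(\theta',\theta'')$.
\State Return $U=\bar W+\kappa/2$, where $\bar W$ is the average of $W$ over $K=\lceil72\kappa^{-2}\log(2/\beta)\rceil$ independent repetitions of Steps 1--4.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Assume [M]. For every prior and every $\delta>0$, Algorithm \ref{certify} has the following properties.
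\begin{description}
\item[(i)] $\Pr\{U\geq R_b(\eps)\}\geq1-\beta$.
\item[(ii)] If $b\in\cH(s,L)$ with $0\leq s\leq\bar s$, and $2^J\geq(L/\eps)^{p/(p+sd)}$, then
\[
\Pr\{R_b(\eps)\leq U\leq R_b(\eps)+\kappa\}\geq1-\beta .
\]
\item[(iii)] For a constant $C$ depending only on $p,d,\bar s,\kappa,\beta$, the budget is at most
\begin{equation}\label{budget}
C\max(1,h_J^2)\,\eps^{-2}\sum_{j=0}^J(J-j+1)^2\,2^{j(d-2)} .
\end{equation}
For the smallest $J$ allowed in (ii), this is $O(\eps^{-\gamma})$ if $d\geq3$, and $O\{\eps^{-2}\log^3(1/\eps)\}$ if $d\leq2$.
\end{description}
\end{theorem}

\begin{description}
\item[Remark 4] Neither $s$ nor $L$ need be known: one takes the largest $J$ for which (\ref{budget}) is within budget. The cost does not depend on $\delta$. The case $s=0$ shows that, with two summaries, the equivalent of $O(\log^3T)$ data sets is enough at resolution $T^{-1/2}$, even if $b$ is nowhere continuous.

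\item[Remark 5] The guarantee extends to finite samples. With probability at least $1-\beta$, the bound in Proposition \ref{prop}(i) holds with $U$ in place of $R_b(\eps)$, simultaneously for all $T$ and $\tau$.
\end{description}

The resolution need not be chosen in advance either. This leads to a version, with a guarantee, of the strategy in FMR of adding statistics until they suffice.

\begin{corollary}\label{cor}
Let $U_i(\beta)$, $i\geq1$, be the output of Algorithm \ref{certify} with $\eps=\kappa=2^{-i}$, $J=2i$ and error probability $2^{-i}\beta$.
\begin{description}
\item[(i)] Under [M], $U_i(\beta)\to R_b(0)$ almost surely, and $\Pr\{\inf_iU_i(\beta)\geq R_b(0)\}\geq1-\beta$.
\item[(ii)] Consider a sequence of statistics whose binding functions jointly separate the points of $\Theta$, and whose first $d$ terms satisfy [M] after a known rescaling, for each $d\geq p$. Go through the pairs $(d,i)$ in any order, compute $U_i(2^{-d}\beta)$ for the first $d$ statistics, and stop when the result is below a given $\alpha>0$. The search stops almost surely. With probability at least $1-\beta$, the statistics selected have limiting error less than $\alpha$.
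\end{description}
\end{corollary}

\begin{example}[Moving average]
\upshape Consider the Gaussian MA(2) model of FMR, with the uniform prior on the invertibility region. After rescaling the parameter and the statistics, the sample autocovariances satisfy [M]. In the original scale, those of lags $0$ and $1$ have binding function $(1+\theta_1^2+\theta_2^2,\ \theta_1+\theta_1\theta_2)$. FMR found that it takes the same value at $(0.6,0.2)$ and at a point near $(0.545,0.320)$. The Jacobian is non-singular at both points, so two disjoint open sets are mapped diffeomorphically onto the same set, and $R_b(0)>0$. The probability that any $U_i(\beta)$ falls below this positive value is at most $\beta$. When lag $2$ is added, $R_b(0)=0$ and $U_i(\beta)\to0$. The procedure uses none of these calculations.
\end{example}

\section{Limits to What Simulation Can Establish}\label{limits}

The results of this section concern the \emph{Gaussian simulator} of a map $b$, in which the observations are i.i.d.\ $N(b(\theta),I_d/d)$ and the summary is their mean. It satisfies [M]. We write $\Pr_b$ for the law of everything that a procedure sees, which may include the individual observations.

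\subsection{Lower Bounds on the Budget}

Below the budgets of Theorem \ref{main}, summaries that are almost perfect cannot be told apart from summaries that are almost useless.

\begin{theorem}\label{lower}
Let $\Pi$ be uniform, $s>0$ and $\kappa\in(0,1)$. There is a constant $a$ such that the following holds for all small $\eps$. Consider a procedure with budget $n$, and suppose that either
\begin{description}
\item[(a)] $n\leq\eps^{-\gamma}/\log^a(1/\eps)$; or
\item[(b)] $s\geq1$, the design is fixed, and $n\leq\eps^{-2-p/s}/\log^a(1/\eps)$.
\end{description}
Then, for every event $E$ determined by the procedure, there are $C^\infty$ maps $b_1,b_0\in\cH(s,L)$ with
\[
R_{b_1}(\eps)\leq\kappa,\qquad R_{b_0}(0)\geq\bar R-\kappa,\qquad {\Pr}_{b_1}(E)\leq{\Pr}_{b_0}(E)+\kappa .
\]
If $d>p$, we may take $R_{b_1}(0)=0$. If $d>2p$, we may take $b_1$ to be one-to-one.
\end{theorem}

\begin{description}
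\item[Remark 6] A procedure does not have to match a prescribed target. It may instead count coincidences among its own simulations, and by the birthday effect these appear much sooner. The proof makes such counts uninformative. A small part of the parameter space is given coincidences that imitate those of an inconsistent model, up to an order proportional to $\log(1/\eps)$.

\item[Remark 7] Algorithm \ref{screen} may be replaced by any sampler that is close enough, in expected total variation, to the posterior given $X$. Only a bounded number of draws is used. Theorem \ref{lower}(a) therefore also bounds the worst-case cost of one such draw: up to logarithms, certifying ABC costs the same as performing it once.
\end{description}

\subsection{The One-to-One Property and the Detection of Failure}

In parts (i) and (ii) below the procedure has no budget. It makes its declaration after finitely many runs, or never.

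\begin{theorem}\label{neg}
Consider Gaussian simulators.
\begin{description}
\item[(i)] Suppose that a procedure declares $b$ one-to-one with probability at most $\beta$ for every $C^\infty$ map that is not one-to-one. Then it does so with probability at most $\beta$ for every $C^\infty$ map.
\item[(ii)] Let $d>p$. Suppose that a procedure declares ABC inconsistent with probability at most $\beta$ for every $C^\infty$ map with $R_b(0)=0$. Then it does so with probability at most $\beta$ for every $C^\infty$ map.
\item[(iii)] Let $s>0$, $\delta\leq1/2$ and $\beta<1/2$, and put $\omega(b)=\min_{\|\theta-\theta'\|\geq\delta}\|b(\theta)-b(\theta')\|$. Consider testing $\omega(b)=0$ against $\omega(b)\geq\eps$ within $\cH(s,L)$, with both error probabilities at most $\beta$. For small $\eps$, the least budget needed lies between $c\,\eps^{-2-p/s}$ and $C\eps^{-2-p/s}\log(1/\eps)$, where $c,C>0$ do not depend on $\eps$.
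\end{description}
\end{theorem}

\begin{description}
\item[Remark 8] FMR read a movement of the posterior as evidence of inconsistency, and treated evidence of consistency as more tentative. When $d>p$ the asymmetry runs the other way. Simulation can show that the summaries are poor at a given resolution, but not that they remain poor in the limit, whereas every true statement $R_b(0)<\alpha$ can be certified. One-sidedness of this kind is familiar from Donoho (1988); see also Canay \textit{et al.} (2013) on the testability of identification.
\end{description}

\section{Discussion}\label{disc}

The identification condition behind ABC need not be taken on trust. Given a bound on the sampling error of the summaries, the limiting error of ABC has an upper confidence bound that is valid for every binding function, and we have found the optimal cost of computing one. It pays to check consistency directly instead of its usual sufficient condition, and it pays to simulate sequentially. Since $R_b$ depends only on the binding function and a weighting of the parameter space, the same check applies to indirect inference and to the method of simulated moments.

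The results have three limitations. First, the certificate is an average over the prior; Theorem \ref{neg} describes the price of a statement about every parameter value. Second, the powers of the logarithm in Theorem \ref{main} are not determined, and no attempt has been made to optimize the constants, which grow quickly with $d$. Third, the lower bound applies to procedures that recognize every smooth $b$ for which $R_b(\eps)$ is small. A procedure that need only recognize maps with $\omega(b)\geq\eps$ may be able to exploit the birthday effect, and we leave its optimal cost open.

\section{Appendix: Proofs}

The Gaussian kernel is positive definite. Hence there is a continuous one-to-one map $\Phi$ from $\Theta$ to the unit sphere of a separable Hilbert space with $\langle\Phi(\theta),\Phi(\theta')\rangle=1-\ell(\theta,\theta')$. Then
\[
\|\Phi(\theta)-\Phi(\theta')\|^2=2\ell(\theta,\theta')\leq2\min\{1,\|\theta-\theta'\|^2/\delta^2\},
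\]
and the closed convex hull $\cK$ of $\Phi(\Theta)$ has diameter at most $\sqrt2$. For a random element $X$, jointly distributed with $\theta^0\sim\Pi$, put
\[
\cR(X)=\min_\psi\E\|\Phi(\theta^0)-\psi(X)\|^2=1-\E\big\|\E\{\Phi(\theta^0)\mid X\}\big\|^2 .
\]
The minimizer is the conditional mean, which takes values in $\cK$. If $\theta'$ is a conditionally independent copy of $\theta^0$ given $X$, then $\E\,\ell(\theta^0,\theta')=\cR(X)$. Thus $R_b(\eps)=\cR(b(\theta^0)+\eps Z)$ and $\bar R=1-\|\E\Phi(\theta^0)\|^2$.

The total variation distance between $N(x,\eps^2I)$ and $N(x',\eps^2I)$ is at most $\|x-x'\|/(2\eps)$. So for random vectors $X,X'$ and every $\psi$ with values in $\cK$,
\begin{equation}\label{tv}
\Big|\E\|\Phi(\theta^0)-\psi(X+\eps Z)\|^2-\E\|\Phi(\theta^0)-\psi(X'+\eps Z)\|^2\Big|\leq\E\|X-X'\|/\eps .
\end{equation}
The same bound follows for $|\cR(X+\eps Z)-\cR(X'+\eps Z)|$.

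\begin{proof}[Proof of Proposition \ref{prop}]
Adding independent noise cannot reduce $\cR$, so $R_b$ is non-decreasing. Let $g(x)=\E\{\Phi(\theta^0)\mid b(\theta^0)=x\}$. Approximating $g$ in mean square by a bounded continuous function, and using that function as $\psi$, gives $R_b(\eps)\to R_b(0)$.

\Part{1} Let $\psi$ attain $R_b(\eps)$, and put $m(x)=\E\psi(x+\eps Z)$. The total variation bound gives $\|m(x)-m(x')\|\leq\|x-x'\|/\eps$. Put $f(\theta,x)=\|\Phi(\theta)-m(x)\|$. By Jensen's inequality and [M],
\[
\{\E f(\theta^0,\eta(y))^2\}^{1/2}\leq R_b(\eps)^{1/2}+T^{-1/2}/\eps .
\]
Let $\nu$ be the law of $\eta(y)$, and let $B(x,\tau)$ denote a closed ball. The accepted pair $(\theta,\eta_T(\theta))$ has density
\[
(\theta,x)\mapsto\int_{B(x,\tau)}\frac{\nu(dx')}{\nu(B(x',\tau))}
\]
with respect to the law of $(\theta^0,\eta(y))$. Cover $B(x,\tau)$ by $5^d$ balls of radius $\tau/2$. Each is contained in $B(x',\tau)$ for every $x'$ that it contains, and so contributes at most $1$ to the integral. The density is therefore at most $5^d$. Since
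\[
\{2\ell(\theta^0,\theta)\}^{1/2}\leq f(\theta^0,\eta(y))+f(\theta,\eta_T(\theta))+\tau/\eps,
\]
Minkowski's inequality gives (i).

\Part{2} Let $\theta,\theta^0$ be independent draws from $\Pi$, and suppose that $\tau$ is not an atom of $\|b(\theta)-b(\theta^0)\|$. As $T\to\infty$, the indicator of acceptance converges in mean to that of $\{\|b(\theta)-b(\theta^0)\|\leq\tau\}$. Almost surely, this event has positive probability given $\theta^0$. Hence
\[
e_{T,\tau}\to1-\E\langle\Phi(\theta^0),g_\tau(b(\theta^0))\rangle,
\]
where $g_\tau(x)$ is the average of $g$ over $B(x,\tau)$ under the law of $b(\theta^0)$. The Besicovitch differentiation theorem, applied to each coordinate, shows that $g_\tau\to g$ weakly at almost every point. Bounded convergence gives (ii).

\Part{3} The first equivalence in (iii) follows from (i) and (ii). If $R_b(0)=0$, then $b$ is one-to-one on $\{\Phi=g\circ b\}$, which has probability one. Conversely, a conditionally independent copy $\theta'$ of $\theta^0$ given $b(\theta^0)$ has law $\Pi$ and satisfies $b(\theta')=b(\theta^0)$. If $b$ is one-to-one on a set of probability one, then $\theta'=\theta^0$ almost surely.
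\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We bound $\E W$ from below, then from above by a coupling with an exact sampler, and finally count the cost. In Parts 1--3, $C$ depends only on $p,d,\bar s$.

\Part{1} We have $W=\langle\Phi(\theta^0)-\Phi(\theta'),\Phi(\theta^0)-\Phi(\theta'')\rangle$. Given $(X,\hat b)$, the draws $\theta',\theta''$ are i.i.d.\ and independent of $\theta^0$. The pilot is independent of $(\theta^0,X)$. Therefore
\begin{equation}\label{score}
\E W=\E\big\|\Phi(\theta^0)-\E\{\Phi(\theta')\mid X,\hat b\}\big\|^2\geq\cR(X).
\end{equation}
Equality would hold if $\theta',\theta''$ were exact draws from the law of $\theta^0$ given $X$. By (\ref{tv}) and [M], $|\cR(X)-R_b(\eps)|\leq1/A$. Hence $\E W\geq R_b(\eps)-\kappa/4$.

\Part{2} Assume the conditions of (ii). On each cube the interpolation has basis functions bounded by $C$, and it reproduces the Taylor polynomial of $b$ of degree $\lceil s\rceil-1$, taken to be zero if $s=0$. So, for every $\theta$,
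\begin{equation}\label{pilot}
\{\E\|\hat b(\theta)-b(\theta)\|^2\}^{1/2}\leq C(h_J+LN^{-s})\leq2Ch_J .
\end{equation}
The last step holds because $L2^{-Jds/p}\leq2^J\eps$ is the condition on $J$.

Consider an ideal sampler. For every proposal it generates the whole record
\[
\xi=(\theta,\eta_{t_{J-1}}(\theta),\dots,\eta_{t_0}(\theta),\eta_{t_*}(\theta)).
\]
It ignores the tests in Steps 1 and 2 of Algorithm \ref{screen}, and accepts as in Step 3. Let $f_X$ be the density of $X$. Given $X=x$, a proposal is accepted with probability $(2\pi\eps^2)^{d/2}f_X(x)>0$, and the first accepted record $\xi^*$ has the conditional law of $\xi$ given $\eta_{t_*}(\theta)+\eps Z=x$. Its parameter $\theta^*$ is thus an exact draw. Moreover, because $X$ has density $f_X$,
\[
(\xi^*,X,\hat b)\quad\text{has the same law as}\quad(\xi,\ \eta_{t_*}(\theta)+\eps Z,\ \hat b),
\]
where $\xi$, $Z$ and $\hat b$ are independent. By Markov's inequality, $\xi^*$ fails the $j$th test of Step 2 with probability at most
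\[
\frac{3(t_j^{-1}+t_*^{-1}+d\eps^2)}{A^2h_j^2}\leq\frac{3}{A^2}\big\{(J-j)^{-2}+(d+1)4^{-j}\big\}.
\]
By (\ref{pilot}), it fails the test of Step 1 with probability at most $C/A^2$. Summing over $j$, the probability that $\xi^*$ fails any test is at most $C/A^2$, uniformly in $J$.

\Part{3} Apply Algorithm \ref{screen} to the same records, with the same acceptance coins. Let $S$ be the length it would simulate on the proposals up to and including $\xi^*$ if there were no cap. By Wald's identity, $\E(S\mid X=x,\hat b)$ is the expected cost of one proposal at target $x$, divided by $(2\pi\eps^2)^{d/2}f_X(x)$. The density cancels on averaging over $X$:
\[
\E S=(2\pi\eps^2)^{-d/2}\int_{\R^d}\E(\text{cost of one proposal at target }x)\,dx .
\]
The run of length $t_j$ is made only if the preceding estimate, from a run or from the pilot, is within $Ah_{j+1}$ of $x$. The last run is made only if $\eta_{t_0}(\theta)$ is within $Ah_0$ of $x$. For any random vector $Y$, Fubini's theorem gives $\int\Pr(\|Y-x\|\leq r)\,dx=V(r)$. It follows that $\E S\leq\Gamma$, and so $\Pr(S>A^2\Gamma)\leq A^{-2}$.

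Algorithm \ref{screen} accepts no proposal before $\xi^*$. It therefore returns $\theta^*$ whenever $\xi^*$ passes all the tests and $S\leq A^2\Gamma$. We couple both draws in this way. Since $-1\leq W\leq2$, the case of equality in (\ref{score}) gives
\[
\E W\leq R_b(\eps)+1/A+C/A^2\leq R_b(\eps)+\kappa/4
\]
when $A_0$ is large enough.

\Part{4} By Hoeffding's inequality, $\Pr(|\bar W-\E W|>\kappa/4)\leq2\exp(-K\kappa^2/72)\leq\beta$. With Parts 1 and 3, this proves (i) and (ii). One repetition costs at most $N^p\bar s^{\,p}\lceil h_J^{-2}\rceil+t_*+2A^2\Gamma$. We have $N^p\leq2^p2^{Jd}$, and $\lceil uh_j^{-2}\rceil\leq2u\max(1,h_J^2)h_j^{-2}$ for $u\geq1$. These give (\ref{budget}). The sum in (\ref{budget}) is $O(2^{J(d-2)})$ if $d\geq3$ and $O(J^3)$ if $d\leq2$. For the smallest admissible $J$, we have $2^J=O(\eps^{-p/(p+sd)})$ and $h_J=O(1)$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
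Since $b$ is bounded, Theorem \ref{upper}(ii) applies with $s=0$ for all large $i$. The Borel--Cantelli lemma and Proposition \ref{prop} give the convergence in (i). The coverage statements in (i) and (ii) follow from Theorem \ref{upper}(i) by a union bound. In (ii), martingale convergence shows that the limiting error of the first $d$ statistics tends to the value of $\cR$ for the whole sequence of binding functions. That value is zero, as in Part 3 of the proof of Proposition \ref{prop}. Some $d$ thus has limiting error below $\alpha$, and by (i) the search stops.
\end{proof}

The lower bounds need two lemmas. Let $B,Q,m$ be positive integers, and write $[m]=\{1,\dots,m\}$. Let $\mathsf D_m$ be the law of $(f(c_1),\dots,f(c_B))$, where the \emph{classes} $c_j$ are i.i.d.\ uniform on $[m]$ and $f:[m]\to[Q]$ is an independent uniformly random function. Let $\mathsf D_\infty$ be the uniform law on $[Q]^B$.

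\begin{lemma}\label{labels}
Let $k\geq1$ be an integer, $0<\rho<1$ and $m_0=\lceil16k^4/\rho\rceil$. There are laws $\Lambda_1,\Lambda_0$ on $[Q]^B$ that have the same marginal on every set of at most $k$ coordinates, and that are within $\rho$ in total variation of $\mathsf D_\infty$ and $\mathsf D_{m_0}$ respectively.
\end{lemma}

\begin{proof}
Fix $k'\leq k$ coordinates. Their classes induce a given partition into $i$ parts with probability $m(m-1)\cdots(m-i+1)/m^{k'}$. Given the partition, the law of these coordinates does not depend on $m$. Every probability concerning them is therefore a polynomial in $1/m$ of degree at most $k$, whose value at $0$ is the probability under $\mathsf D_\infty$.

Put $x_0=1/(4k^2)$ and $\mathcal S=\{0\}\cup\{1/m:m\geq4k^2\}$. This set is compact, and every point of $[0,x_0]$ is within $x_0^2$ of it. Let $P$ have degree at most $k$, and let $\|P\|$ be its supremum norm on $[0,x_0]$. Markov's inequality for polynomials states that $\|P'\|\leq(2k^2/x_0)\|P\|=8k^4\|P\|$. Hence $\|P\|\leq\max_{\mathcal S}|P|+\|P\|/2$, and
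\[
|P(1/m_0)-P(0)|\leq\frac{16k^4}{m_0}\max_{\mathcal S}|P|\leq\rho\max_{\mathcal S}|P| .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu$ on $\mathcal S$, of norm at most $\rho$, with $P(1/m_0)-P(0)=\int P\,d\mu$ for all such $P$. A unit mass at $0$ plus $\mu^+$ then has the same moments of orders $0,\dots,k$ as a unit mass at $1/m_0$ plus $\mu^-$. Normalize these two measures and use them as mixing distributions for $1/m$ in $\mathsf D_m$. The mixtures are $\Lambda_1$ and $\Lambda_0$.
\end{proof}

The second lemma is a simple case of known embedding theorems; see Bara\'nski \textit{et al.} (2020).

\begin{lemma}\label{generic}
Let $b$ be Lipschitz. For Lebesgue-almost every $d\times p$ matrix $F$, the map $\theta\mapsto b(\theta)+F\theta$ is one-to-one on a set of prior probability one if $d>p$, and on $\Theta$ if $d>2p$.
\end{lemma}

\begin{proof}
If $\theta$ and $\theta'$ have the same image and $\theta_i\neq\theta'_i$, the columns of $F$ satisfy
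\[
F_i=-\Big\{b(\theta')-b(\theta)+\sum_{l\neq i}F_l(\theta'_l-\theta_l)\Big\}\Big/(\theta'_i-\theta_i).
\]
Fix $\theta$ and the other columns. The right side is locally Lipschitz in $\theta'$, so its range is a null set of $\R^d$ if $d>p$. The pairs $(\theta,F)$ for which such a $\theta'$ exists form a $\sigma$-compact set, and Fubini's theorem gives the first claim. If $d>2p$, the range is still null when both $\theta$ and $\theta'$ vary.
\end{proof}

We also use the chain rule for the Kullback--Leibler divergence. If a procedure makes runs of lengths $t_i$ at points $\theta^i$, then
\begin{equation}\label{kl}
\mathrm{KL}({\Pr}_b,{\Pr}_{b'})\leq\frac d2\,\E_b\sum_it_i\|b(\theta^i)-b'(\theta^i)\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
In case (a) with $d\leq2$, take $b_0=0$ and $b_1(\theta)=C_1\eps\theta$, regarding $\R^p$ as a subspace of $\R^d$. Then $R_{b_0}(0)=\bar R$. Estimating $\theta^0$ by the point of $\Theta$ nearest to $\theta^0+Z/C_1$ gives $R_{b_1}(\eps)\leq2d/(C_1\delta)^2\leq\kappa$ for large $C_1$. As $n\eps^2\to0$, (\ref{kl}) and Pinsker's inequality give the third inequality.

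In the remaining cases we construct two random binding functions (Part 1), evaluate their errors (Part 2), and show that they cannot be distinguished (Parts 3 and 4). Constants may now depend on everything except $\eps$ and the procedure.

\Part{1} Put $\rho=\kappa^2/(100p)$ and $k=\lceil(1+p/s)\log_2(1/\eps)\rceil$. With $m_0$ as in Lemma \ref{labels}, put
\[
B=\lceil(m_0/\rho^2)^{1/p}\rceil^p,\qquad Q=\lceil B/\rho\rceil,\qquad\Delta=2\eps\sqrt{d/\rho}.
\]
Thus $B\asymp Q\asymp k^4$. Divide $\Theta$ into $B$ equal cubes, called \emph{sheets}. For an integer $N$ chosen below, divide each sheet into $N^p$ equal \emph{cells}, of side $w=1/(NB^{1/p})$. Index the cells by $(j,z)$, where $j\in[B]$ and $z\in G=\{0,\dots,N-1\}^p$.

Fix a smooth $\chi_0:[0,1]^p\to[0,1]$ that vanishes near the boundary and equals $1$ on $[\rho/2,1-\rho/2]^p$. Let $\chi$ be the function on $\Theta$ that is a rescaled copy of $\chi_0$ on every cell. The corresponding copy of $[\rho/2,1-\rho/2]^p$ is the \emph{core} of the cell.

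We will choose independent random permutations $\sigma_1,\dots,\sigma_B$ of $G$. The \emph{block} of cell $(j,z)$ is $g=\sigma_j(z)$, so each block has one cell in each sheet. Under hypothesis $i\in\{0,1\}$, the blocks receive independent vectors of \emph{labels} $(\lambda_{g,1},\dots,\lambda_{g,B})\sim\Lambda_i$, independently of the permutations. We will also choose \emph{sites} $v(g,l)\in\R^d$, for $(g,l)\in G\times[Q]$, at mutual distances at least $\Delta$. The cell of sheet $j$ in block $g$ is assigned the site $v(g,\lambda_{g,j})$. In both cases the binding function has the form
\begin{equation}\label{form}
b(\theta)=b^\flat(\theta)+\chi(\theta)u_{j,z}\quad\text{on cell }(j,z),\qquad\|u_{j,z}\|\leq h .
\end{equation}

\emph{Case (a).} Let the $\sigma_j$ be uniform permutations. Take for the sites distinct points of $\Delta\mathbb Z^d$ of norm at most $h=\sqrt d\,\Delta\lceil(N^pQ)^{1/d}\rceil$. Let $b^\flat=0$, and let $u_{j,z}$ be the site of the cell. Derivatives of $b$ of order $r\geq0$ are at most $C_rhw^{-r}$. Call every cell \emph{regular}.

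\emph{Case (b).} Let $\sigma_j(z)=z+\alpha_j$ modulo $N$, with $\alpha_j$ uniform on $G$. Write $\mathbf 1=(1,\dots,1)\in\R^p$, let $e_1$ be the first coordinate vector, and put
\[
v(g,l)=Q\Delta(g+\mathbf 1/2)+\Delta le_1,\qquad h=Q\Delta .
\]
For $\theta$ in sheet $j$, let $x\in[0,1]^p$ be its rescaled position in the sheet, and let $x'=x+\alpha_j/N$ modulo $1$. Define the smooth function $b^\circ(\theta)=hN\chi_0(x)\chi_0(x')x'$. On the cell $(j,z)$, with center $\theta_{j,z}$, set
\[
b^\flat=(1-\chi)b^\circ+\chi\,b^\circ(\theta_{j,z}),\qquad u_{j,z}=\Delta\lambda_{\sigma_j(z),j}\,e_1 .
\]
Derivatives of $b^\circ$ of order $r\geq1$ are at most $C_rhNB^{r/p}\leq C_rhw^{-r}$, so $b^\circ$ varies by at most $Ch$ on a cell. Hence derivatives of $b$ of order $r\geq1$ are at most $C_rhw^{-r}$, and $\|b\|\leq Ch/w$. Call a cell \emph{regular} if $x$ and $x'$ both lie in $[\rho/2,1-\rho/2]^p$ at its center. Then $b^\circ(\theta_{j,z})=h(\sigma_j(z)+\mathbf 1/2)$. If $N\geq1/\rho$, the proportion of irregular cells is at most $4p\rho$.

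In both cases $b$ is $C^\infty$, and on the core of a regular cell it equals the site of that cell. The union $\Theta^\circ$ of these cores has probability at least $1-5p\rho$. The bounds on the derivatives, together with $s\geq1$ in case (b), give $b\in\cH(s,Chw^{-s})$. Let $N$ be the largest integer for which $Chw^{-s}\leq L$. The number of cells, $M=BN^p=w^{-p}$, then satisfies
\begin{equation}\label{sizes}
\text{(a)}\ \ M\asymp\eps^{-pd/(p+sd)},\ \ h\asymp\eps M^{1/d};\qquad\text{(b)}\ \ M\asymp h^{-p/s},\ \ h\asymp k^4\eps .
\end{equation}
In particular, $N$ grows at least as fast as a power of $1/\eps$, and $N^p2^{-k}\to0$.

\Part{2} Under hypothesis $1$, estimate $\Phi(\theta^0)$ as follows. Find the site nearest to $b(\theta^0)+\eps Z$. If it is assigned to exactly one cell, report $\Phi$ at the center of that cell, and otherwise report $\Phi(0)$. The cell of $\theta^0$ is found unless $\theta^0\notin\Theta^\circ$, or $\eps\|Z\|\geq\Delta/2$, or the label of that cell is repeated in its block. Averaged over $b$, these events have probabilities at most $5p\rho$, $\rho$ and $B/Q+\rho\leq2\rho$. Therefore
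\[
\E R_b(\eps)\leq2(5p+3)\rho+2pw^2/\delta^2 .
\]

For hypothesis $0$, put $\Psi=\Phi-\int\Phi\,d\Pi$, so that $\|\Psi\|\leq\sqrt2$. Let $\Psi_j$ be the average of $\Psi$ over sheet $j$. Then $\sum_j\Psi_j=0$, and $\|\Psi-\Psi_j\|\leq CB^{-1/p}$ on sheet $j$. Fix the permutations and labels. Let $Y$ record the block and label of the cell of $\theta^0$ if $\theta^0\in\Theta^\circ$, and $\theta^0$ itself otherwise. Since $b(\theta^0)$ is a function of $Y$,
\[
\bar R-R_b(0)\leq\E\|\E\{\Psi(\theta^0)\mid Y\}\|^2\leq\sqrt2\,\E\|\E\{\Psi(\theta^0)\mid Y\}\| .
\]
The last expectation is $\int_{\Theta\setminus\Theta^\circ}\|\Psi\|\,d\Pi+\sum_{g,l}\|\int_{\{Y=(g,l)\}}\Psi\,d\Pi\|$. Enlarge $\{Y=(g,l)\}$ to the union of all cells with block $g$ and label $l$, and replace $\Psi$ by $\Psi_j$ on sheet $j$. This gives
\[
\E\|\E\{\Psi(\theta^0)\mid Y\}\|\leq10\sqrt2\,p\rho+CB^{-1/p}+N^{-p}\sum_{g\in G}H_g,\qquad
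H_g=\frac1B\sum_{l=1}^Q\Big\|\sum_{j:\lambda_{g,j}=l}\Psi_j\Big\| .
\]
Suppose first that the labels have law $\mathsf D_{m_0}$. By the triangle inequality, grouping by class instead of by label can only increase $H_g$. The sum of the $\Psi_j$ over one class has mean zero and second moment at most $2B/m_0$. Hence $\E H_g\leq\sqrt{2m_0/B}\leq\sqrt2\rho$. Since $0\leq H_g\leq\sqrt2$, it follows that $\E H_g\leq2\sqrt2\rho$ under $\Lambda_0$. Thus
\[
\E\{\bar R-R_b(0)\}\leq(20p+4)\rho+CB^{-1/p}.
\]

For small $\eps$, both expectations are at most $25p\rho=\kappa^2/4$. By Markov's inequality, $R_b(\eps)\leq\kappa$ under hypothesis $1$, and $R_b(0)\geq\bar R-\kappa$ under hypothesis $0$, each with probability at least $1-\kappa/4$.

\Part{3} We next show that the observations can be generated from the vectors $u_{j,z}$ of only a few cells. Give each cell a stack of i.i.d.\ $N(u_{j,z},I/d)$ vectors. By (\ref{form}), an observation at $\theta$ can be made from the next entry $Y'$ of the stack of its cell, as
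\[
b^\flat(\theta)+\chi(\theta)Y'+\{(1-\chi(\theta)^2)/d\}^{1/2}Z',
\]
with $Z'$ a new standard normal vector. Put
\[
q=\frac{k}{6eB},\qquad t^\circ=\Big\lfloor\frac{q^2}{4d^2h^2}\Big\rfloor .
\]
We claim that, for $\|u\|\leq h$, the law of the first $t^\circ$ entries of a stack with mean $u$ is $(1-q)\mu+q\mu_u$, for probability measures $\mu$ and $\mu_u$ of which the first does not depend on $u$. This is trivial if $t^\circ=0$. Otherwise $\sqrt{dt^\circ}$ times the average of the entries is sufficient for $u$. It is normal, with identity covariance and a mean of norm at most $\zeta=q/(2\sqrt d)$. Its density at $x$ is therefore at least the standard normal density times $\exp(-\zeta\|x\|-\zeta^2/2)$. This minorant has integral at least $1-\zeta\sqrt d-\zeta^2/2\geq1-q$, which proves the claim.

Accordingly, \emph{flag} the cells independently with probability $q$. Draw the first $t^\circ$ entries from $\mu_u$ in flagged cells, and from $\mu$ in the others. A cell is \emph{opened} at the outset if it is flagged, and otherwise when more than $t^\circ$ of its entries are called for. The vector $u_{j,z}$ is not needed until its cell is opened. If
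\begin{equation}\label{nsmall}
n\leq\frac{q^3N^p}{4d^2h^2},
\end{equation}
then at most $n/(t^\circ+1)\leq qN^p$ cells have more than $t^\circ$ entries called for. The right side of (\ref{nsmall}) is of order $k^{-13}Mh^{-2}$. By (\ref{sizes}), this is of order $k^{-13}\eps^{-\gamma}$ in case (a), and $k^{-21-4p/s}\eps^{-2-p/s}$ in case (b). So (\ref{nsmall}) holds for small $\eps$ if $a=22+4p/s$.

\Part{4} In case (a), generate the experiment as it unfolds. Draw the flags, and an independent uniform ordering of $G$ for each sheet. When the $r$th cell of sheet $j$ is opened, give it the $r$th block $g$ in the ordering for that sheet. Then draw $\lambda_{g,j}$ from its conditional law under $\Lambda_i$, given the labels already drawn in block $g$. This produces the correct distribution: labels are independent of the permutations, and given the past, $\sigma_j$ is a uniform bijection from the unopened cells of sheet $j$ to its unused blocks.

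By Chernoff's bound, every sheet has at most $2qN^p$ flags, except with probability $B\exp(-qN^p/3)=o(1)$. In that case only the first $\lfloor3qN^p\rfloor$ terms of each ordering are used. The probability that some block is among these terms for more than $k$ sheets is at most
\begin{equation}\label{union}
N^p\binom B{k+1}(3q)^{k+1}\leq N^p\Big(\frac{3eBq}{k+1}\Big)^{k+1}\leq N^p2^{-k}=o(1).
\end{equation}
Outside these two events, no block ever has more than $k$ opened cells. By Lemma \ref{labels}, every conditional law from which a label is drawn is then the same under the two hypotheses. The two experiments can thus be coupled to agree with probability $1-o(1)$.

In case (b), condition on the design. The cells with more than $t^\circ$ observations then form a fixed set, of size at most $qN^p$. For a given block $g$, the cell $g-\alpha_j$ is uniform in sheet $j$. So the $B$ cells of the block are opened independently, each with probability at most $2q$, and (\ref{union}) again bounds the probability that some block has more than $k$ opened cells. Condition further on the shifts and flags, which determine $b^\flat$ and the set of opened cells. Outside the exceptional event, the labels of the opened cells have the same law under both hypotheses, and hence so do the observations.

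In either case, the averages of $\Pr_b(E)$ under the two hypotheses differ by $o(1)$, uniformly over procedures and events. If no pair $b_1,b_0$ had the stated properties, Part 2 would make this difference at least $\kappa-\kappa/4-\kappa/4$. That is impossible for small $\eps$.

\Part{5} For the last two claims, apply what has been proved with $\kappa/2$ and $L/2$. Replace $b_1(\theta)$ by $b_1(\theta)+F\theta$, with $F$ as in Lemma \ref{generic} and arbitrarily small. By (\ref{tv}) and (\ref{kl}), the H\"older bound, $R_{b_1}(\eps)$ and $\Pr_{b_1}(E)$ all change by arbitrarily little.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound on $n_{\rm seq}$ is Theorem \ref{upper} with $\bar s=\lceil s\rceil$, since $R_b(\eps)\geq R_b(0)$.

For $n_{\rm fix}$, modify Algorithm \ref{certify} in two ways. Build the pilot with $N=\lceil(AL/\eps)^{1/s}\rceil$ and runs of length $t_*$, so that $\E\|\hat b(\theta)-b(\theta)\|\leq C\eps/A$, as in (\ref{pilot}). Draw $\theta',\theta''$ from the posterior given $X$ in the model $X=\hat b(\theta)+\eps Z$, which requires no runs. The design is now fixed, and the budget is $O(\eps^{-2-p/s})$. Inequality (\ref{score}) still holds for every $b$. For $b\in\cH(s,L)$, two applications of (\ref{tv}), conditionally on $\hat b$, give
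\[
\E W\leq\E R_{\hat b}(\eps)+(C+1)/A\leq R_b(\eps)+(2C+1)/A .
\]
For large $A_0$, Hoeffding's inequality yields [C1] and [C2] as before.

For the lower bounds, choose $\kappa'>0$ with $\kappa+2\kappa'<\bar R$ and $\kappa'<1-2\beta$. Suppose that a certificate has a budget covered by Theorem \ref{lower}, and apply that theorem with $\kappa'$ and $E=\{U\leq\kappa+\kappa'\}$. By [C2], $\Pr_{b_1}(E)\geq1-\beta$. By [C1], $\Pr_{b_0}(E)\leq\beta$. These contradict $\Pr_{b_1}(E)\leq\Pr_{b_0}(E)+\kappa'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
For (i) and (ii), suppose that the declaration has probability greater than $\beta$ under some $C^\infty$ map $b$. Then, for some $n$ and $\rho>0$, it is made within budget $n$ with probability greater than $\beta+\rho$. Stop the procedure at that budget.

For (i), take more than $n/\rho$ disjoint balls in $\Theta$. Under $b$, one of them is visited with probability less than $\rho$. Modify $b$ smoothly inside this ball so that it is constant on a smaller ball. The new map is not one-to-one, but the declaration still has probability greater than $\beta$, a contradiction. For (ii), replace $b(\theta)$ by $b(\theta)+F\theta$, with $F$ small and as in Lemma \ref{generic}. ABC is then consistent, and (\ref{kl}) gives the same contradiction.

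For the upper bound in (iii), build a pilot with $N=\lceil C\eps^{-1/s}\rceil$ and runs of length $\lceil C\eps^{-2}\log(1/\eps)\rceil$. By the Gaussian tail bound and the interpolation estimate behind (\ref{pilot}), $\sup\|\hat b-b\|<\eps/4$ with probability at least $1-\beta$ when $C$ is large. Decide according to whether $\inf_{\|\theta-\theta'\|\geq\delta}\|\hat b(\theta)-\hat b(\theta')\|\geq\eps/2$.

For the lower bound, let $b(\theta)=\eps\theta/\delta$, so that $\omega(b)=\eps$. Choose $M\asymp\eps^{-p/s}$ disjoint cubes of side $C\eps^{1/s}$ in $\{\theta_1\geq1/2\}$. Let $\chi_i$ be a rescaled copy of a fixed smooth bump, supported in the $i$th cube and equal to $1$ at its center. For large $C$ and small $\eps$, the maps $b$ and $(1-\chi_i)b$ belong to $\cH(s,L)$. The latter vanishes at the origin and at the center of the cube, so it has $\omega=0$. Under $b$, some cube receives at most $n/M$ observations in expectation. For that cube, (\ref{kl}) bounds the divergence by $C'n\eps^2/M$. By Pinsker's inequality, a successful test needs $n\geq cM\eps^{-2}$.
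\end{proof}

\end{document}
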